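# The Narrowest Deadzone and the Exact Drift Rate in On-Line Parametric Least Square Optimization with Gaussian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The parametric Levenberg–Marquardt algorithm stores the optimal input of a task-dependent system in a network and corrects the network weights after each task. Without persistent excitation, the approximation error alone can drive the weights to infinity. The usual remedy is a deadzone as wide as this error. This paper finds the width that is actually needed, for a scalar input and an exactly known affine model. We define a number $\kappa$ by a minimax problem on the zero sets of the network. It never exceeds the best uniform approximation error and can be strictly smaller. For any continuous network, a deadzone wider than $\kappa$ keeps the weights bounded under every task sequence.**

**We prove the converse for Gaussian networks with centers in general position, at least two task parameters, and more nodes than parameters, on convex task domains of all but countably many sizes. No rule that corrects the weights along the regressor can then hold a tolerance below $\kappa$ and keep them bounded for all task sequences. Without a deadzone, the worst-case weight norm after $n$ undamped steps is $(\kappa+o(1))\sqrt n$. A weighted version of $\kappa$ gives the exact constant for damped steps.**

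***Index Terms*—Deadzone, Kaczmarz method, learning control, Levenberg–Marquardt optimization, parameter drift, radial basis function network.**

## I. Introduction

A learning controller seldom chooses its own tasks, so its memory should remain sound in whatever order they arrive. Gorinevsky [12] proposed an on-line algorithm that learns the optimal input $U_*(p)$ of a least square problem as a function of an uncontrolled task vector $p$. The function is stored as an expansion $K\Phi(p)$, for instance a radial basis function (RBF) network.

That algorithm has two updates. The update of the system model is protected by a deadzone, while the update of $K$ is not. Its convergence proof assumes persistently exciting tasks, although the ability to work with an arbitrary task sequence is one of its stated aims. This suggests the following problem.

*Critical Deadzone Problem:* Let the system and the network be fixed, let the model be exact, and let the task order be arbitrary. Find the worst-case growth of $K$, and find the narrowest deadzone in the update of $K$ that stops this growth.

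Deadzones are classical in adaptive control [9], [11], [17], including control with Gaussian networks [19]. The standard argument compares the weights with one fixed ideal vector, and therefore needs a deadzone that covers the approximation error. The same comparison gives an $O(\sqrt n)$ bound without a deadzone; cf. [13]. Drift caused by bounded disturbances under poor excitation is also well known [20]. In our problem, however, the disturbance cannot be chosen. It is one fixed function of the task, and only the task order is free. Harmful orderings of clean data were demonstrated experimentally in [21].

The closest mathematical work concerns products of projections. For finitely many tasks, the weights stay bounded with no deadzone at all, by the theorem of Aharoni, Duchet, and Wajnryb [1] and its relaxed version in [16]. Recent extensions [6], [7], [18] also deal with finite families. Bárány, Goodman, and Pollack [4] proved boundedness for certain infinite families of lines. To our knowledge, neither the critical width nor the growth constant has been determined for a network with a continuum of tasks.

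We obtain both from one minimax formula. It has the form of the formula for Mañé's critical value in Lagrangian dynamics [8], and we borrow the dual description by closed measures from that theory [15]. The proof also uses a regularization of Lasry–Lions type [14], the test function argument for monotone schemes [5], the superposition principle [2], and Ax's theorem on exponentials [3].

The paper is organized as follows. Section II defines the critical width and proves that it suffices. Section III states the converse and two lemmas, and Section IV proves the converse. Section V compares the critical width with the approximation error.

## II. Boundedness with a Narrow Deadzone

### A. Basic Algorithm

Let $\mathcal P\subset\Re^{N_p}$ be a bounded open convex set. Consider the system $Y=G(p)U+Z(p)$ with scalar input $U$ and performance index $\|Y\|^2+\rho U^2$. We assume that $G$ and $Z$ are known and continuous on $\overline{\mathcal P}$, and that $\rho+\|G\|^2>0$. A Levenberg–Marquardt step with damping $\mu\ge0$ changes $U$ by $\omega(p)(U_*(p)-U)$, where

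$$U_*=-\frac{G^TZ}{\rho+\|G\|^2},\qquad \omega=\frac{\rho+\|G\|^2}{\rho+\mu+\|G\|^2}\in(0,1].$$

Let the regressor $\Phi:\overline{\mathcal P}\to\Re^N$, $N\ge2$, be continuous and nowhere zero. Put

$$x=K^T,\qquad \phi=\frac{\Phi}{\|\Phi\|},\qquad b=\frac{U_*}{\|\Phi\|},\qquad \chi=\sqrt{\frac{\omega}{2-\omega}}\le1 .$$

Every continuous target $b$ arises from some such system. We study the update

$$x^{(k)}=x^{(k-1)}+\omega D_\Delta(r)\,\phi,\qquad r=b-\phi^Tx^{(k-1)}, \tag{1}$$

where $\omega,b,\phi$ are evaluated at the task $p^{(k)}\in\mathcal P$, and

$$D_\Delta(r)=\operatorname{sign}(r)\,(|r|-\Delta)_+$$

is the continuous deadzone of width $\Delta\geq 0$. For $\Delta=0$, this is the update [12, eq. (52)] with an exact model.

For a given $x^{(0)}$, let $M_n$ be the supremum of $\|x^{(k)}\|$ over $k\le n$ and all task sequences. We write $\bar b=\max|b|$.

We will use one standard estimate. If $y_+=y+s\phi$ with $s=\omega(w-\phi^Ty)$, then

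$$\|y_+\|^2-\|y\|^2=2sw-s^2/\chi^2\le\chi^2w^2. \tag{2}$$

Taking $w=0$ shows that, for $\Delta=0$, the distance between two solutions of (1) with the same tasks never increases.

### B. The Critical Width

Let $\mathbb S$ be the unit sphere of $\Re^N$. For a compact set $\mathcal T\subset\overline{\mathcal P}$, define

$$\mathcal Z(\mathcal T)=\{(\nu,p)\in\mathbb S\times\mathcal T:\ \nu^T\phi(p)=0\}.$$

For a positive continuous weight $w(p)$, put

$$\kappa_w(\mathcal T)=\inf_{\psi\in C^1(\mathbb S)}\ \max_{(\nu,p)\in\mathcal Z(\mathcal T)}\ w(p)\,\bigl|b(p)-\phi(p)^T\nabla\psi(\nu)\bigr|, \tag{3}$$

where $\nabla$ is the gradient on the sphere. By density, $C^2$ functions give the same infimum. We abbreviate $\kappa=\kappa_1(\overline{\mathcal P})$ and $\kappa_\chi=\kappa_\chi(\overline{\mathcal P})$. For undamped steps, $\chi=1$ and the two numbers coincide.

The motivation for (3) is as follows. Suppose that the weights are large and point in the direction $\nu$. A task far from the zero set of $\nu^T\phi$ causes a large correction, which shrinks the weights. Only tasks near this zero set can cause growth. The comparison vector therefore has to fit $b$ only there. It may also depend on $\nu$, provided that it is a gradient.

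Linear functions $\psi(\nu)=c^T\nu$ give

$$\kappa\le\eta:=\min_{c\in\Re^N}\max_{p\in\overline{\mathcal P}}|b(p)-c^T\phi(p)|. \tag{4}$$

In the other direction, suppose that $\sum_{i=1}^N\lambda_i\phi(p_i)=0$ with $\lambda\ne0$. These $N$ regressors are orthogonal to a common $\nu$, so

$$\kappa\ge\Bigl|\sum\lambda_ib(p_i)\Bigr|\Big/\sum|\lambda_i|. \tag{5}$$

### C. Upper Bounds

*Theorem 1:* In the setting of Section II-A, the following statements hold for every $x^{(0)}$.

a) If $\Delta>\kappa$, then $\sup_nM_n<\infty$.

b) If $\Delta=0$, then $\limsup M_n/\sqrt n\le\kappa_\chi$.

c) If $\omega$ is constant, then $\limsup M_n/\sqrt n\le\chi(\kappa-\Delta)_+$.

*Remark 1:* Part a) is robust to an inexact model. If $b(p^{(k)})$ is replaced by a value that is in error by at most $\Delta_0$, the same proof gives boundedness for $\Delta>\kappa+\Delta_0$.

*Proof of Theorem 1:* Fix $\psi\in C^2(\mathbb S)$ and put

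$$\Psi(x)=\|x\|\,\psi(x/\|x\|),\qquad W(x)=\|x\|^2-2\Psi(x).$$

The function $\Psi$ is Lipschitz, say with constant $L$, and its Hessian is $O(1/\|x\|)$. Let $s=\omega D_\Delta(r)$ and $\delta W=W(x+s\phi)-W(x)$. Since $\phi^Tx=b-r$, $sr=|s||r|$, and $|s|\le|r|$, we have

$$\delta W\le|s|\,(2\bar b+2L-|r|).$$

Hence only steps with $|r|<2\bar b+2L$ can increase $W$. For such a step, $\phi^Tx$ is bounded. If $\|x\|$ is large, some $\nu\in\mathbb S$ orthogonal to $\phi$ then lies within $O(1/\|x\|)$ of $x/\|x\|$. Taylor's formula gives

$$\delta W=2s(e-r)+s^2+|s|\,O(1/\|x\|),\qquad e=b-\phi^T\nabla\psi(\nu).$$

If $s\ne0$, then $|r|=\Delta+|s|/\omega$. Thus, for any $\epsilon>0$ and all $x$ outside a sufficiently large ball,

$$\delta W\le2|s|(|e|+\epsilon-\Delta)-s^2/\chi^2\le\chi^2(|e|+\epsilon-\Delta)_+^2 .$$

Steps that start inside the ball end in a bounded set. Consequently,

$$W(x^{(n)})\le\mathrm{const}+n\max_{\mathcal Z(\overline{\mathcal P})}\chi^2(|e|+\epsilon-\Delta)_+^2,$$

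uniformly over the task sequences. All three statements follow by taking $\psi$ nearly optimal in (3) and $\epsilon$ small. □

## III. Sharpness for Gaussian Networks

### A. Main Result

We make the following assumptions.

- A1) The components of $\Phi$ are $\exp(-\|p-Q^{(j)}\|^2/d^2)$, $j=1,\dots,N$, and $N>N_p\ge2$.
- A2) The centers are in general position. That is, the vectors $Q^{(j)}-Q^{(1)}$, $j\ge2$, span $\Re^{N_p}$ and are linearly independent over the rationals, and no two of the vectors $Q^{(i)}-Q^{(j)}$, $i<j$, are parallel.
- A3) For $w=1$ and for $w=\chi$, the number $\kappa_w(\overline{\mathcal P})$ is the supremum of $\kappa_w(\mathcal T)$ over compact sets $\mathcal T\subset\mathcal P$.

Assumption A2) holds for almost every choice of centers. Assumption A3) holds for all but countably many sizes of the domain. Indeed, let $\mathcal P_s$ be the dilations of a domain about an interior point, with the system defined on their union. The functions $s\mapsto\kappa_w(\overline{\mathcal P}_s)$ are nondecreasing, and A3) holds wherever both are continuous.

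*Theorem 2—Exact Drift Rate and Critical Deadzone:* Under A1)–A3), the following statements hold for every $x^{(0)}$.

a) If $\Delta=0$, then $M_n/\sqrt n\to\kappa_\chi$. Moreover, one task sequence gives $\limsup\|x^{(n)}\|/\sqrt n=\kappa_\chi$.

b) If $\omega$ is constant, then $M_n/\sqrt n\to\chi(\kappa-\Delta)_+$ for every $\Delta\ge0$.

c) There is a task sequence with the following property. Take any rule that adds a multiple of $\phi(p^{(k)})$ to the weights at step $k$ and achieves $|b(p^{(k)})-\phi(p^{(k)})^Tx^{(k)}|\le\Delta$. Then

$$\limsup\|x^{(n)}\|/\sqrt n\ge\kappa-\Delta .$$

d) If $\Delta<\kappa$, some task sequence makes the solution of (1) unbounded.

*Remark 2:* By Theorems 1a) and 2d), the critical width is $\kappa$ for every damping. By Theorem 2c), no other correction rule along the regressor achieves a smaller tolerance with bounded weights.

*Remark 3:* The threshold is positive for an open dense set of continuous targets. A sign-changing function $\nu^T\phi$ has infinitely many zeros when $N_p\ge2$, so (5) applies with distinct tasks $p_i$.

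*Remark 4:* For a vector input and $\mu=0$, the rows of $K$ evolve independently with $\omega=1$. With a componentwise deadzone, both theorems apply to each row.

### B. Zeros of a Gaussian Network

Up to a positive factor, $\nu^T\phi(p)$ equals the exponential sum

$$f_\nu(p)=\sum_j\nu_j\,e^{-\|Q^{(j)}\|^2/d^2}e^{q_j^Tp},\qquad q_j=2Q^{(j)}/d^2 .$$

Call a zero of $f_\nu$ a *crossing zero* if $f_\nu$ takes both signs in every neighborhood of it. If $f_\nu$ has opposite signs at the ends of a segment, analyticity gives a crossing zero on that segment. Let $\Omega$ be the set of $\nu\in\mathbb S$ for which $f_\nu$ takes both signs in $\mathcal P$.

*Lemma 1:* Assume A1) and A2).

a) The set $\Omega$ is open and connected.

b) For each compact $\mathcal K\subset\Omega$ there is $c>0$ such that
$$\sup\{|\phi(p)^Tv|:\ p\in\mathcal P,\ f_\nu(p)=0\}\ge c\|v\|\qquad(\nu\in\mathcal K,\ v\perp\nu).$$

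c) Let $\mathcal T\subset\mathcal P$ be compact and $\varrho>0$. There is a matrix $A$ with the following property. For all sufficiently small $\vartheta>0$ and all $(\nu,p)\in\mathcal Z(\mathcal T)$, the function $f_{\nu-\vartheta A\nu}$ takes both signs in the open ball $B(p,\varrho)$.

d) If $\nu\in\mathbb S\setminus\Omega$ and $f_\nu$ has a zero in $\mathcal P$, then some $f_{\nu'}$ with $\nu'\in\Omega$ vanishes at all zeros of $f_\nu$ in $\mathcal P$.

Lemma 1 is proved in the Appendix.

### C. Closed Measures

Formula (3) is the distance from a continuous function on $\mathcal Z(\mathcal T)$ to a linear subspace. Suppose that it is positive. The Hahn–Banach and Riesz theorems give a signed measure $m$ on $\mathcal Z(\mathcal T)$ such that

$$\int\frac{d|m|}{w}=1,\qquad\int b\,dm=\kappa_w(\mathcal T),\qquad\int\phi^T\nabla\psi\,dm=0\quad\text{for all }\psi\in C^1(\mathbb S). \tag{6}$$

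Let $\pi$ be the marginal of $|m|$ on $\mathbb S$. Disintegrate $m=\int\sigma_\nu\,d\pi(\nu)$, where $\sigma_\nu$ is a signed measure of total variation one on the zeros of $\nu^T\phi$ in $\mathcal T$. Put $V(\nu)=\int\phi\,d\sigma_\nu$.

*Lemma 2:* Let $E\subset\mathbb S$ be closed. For $\pi$-almost every $\nu\in E$, we have $a^TV(\nu)=0$ for every vector $a$ such that $a^T\nu=0$ and $a^T\nu'\ge0$ for all $\nu'\in E$.

*Proof:* The field $V$ is bounded and tangent to $\mathbb S$. By (6), $\operatorname{div}(V\pi)=0$ in $\Re^N$. Normalize $\pi$ to a probability measure.

The superposition principle [2, Th. 8.2.1] represents a weakly continuous probability solution of a continuity equation with a bounded Borel field as the time marginals of a random integral curve of that field. We thus obtain a random Lipschitz curve $\nu(t)$, $0\le t\le1$, with $\dot\nu=V(\nu)$ almost everywhere and with $\nu(t)$ distributed as $\pi$ for every $t$.

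Almost every time $t$ with $\nu(t)\in E$ is a density point of such times and satisfies $\dot\nu(t)=V(\nu(t))$. For any vector $a$ as in the statement, $a^T\nu(\cdot)$ vanishes at $t$ and is nonnegative at times that approach $t$ from both sides. Its derivative at $t$ is therefore zero. Fubini's theorem completes the proof. □

## IV. Proof of Theorem 2

The main step is to show, for $\Delta=0$ and under A1) and A2), that

$$\liminf M_n/\sqrt n\ge\kappa_\chi(\mathcal T)\qquad\text{for every compact }\mathcal T\subset\mathcal P. \tag{7}$$

By (2), we may take $x^{(0)}=0$. Let $\gamma_0$ be the left-hand side of (7), and fix $\gamma>\gamma_0$. We restrict $n$ to a subsequence along which $M_n/\sqrt n\to\gamma_0$. From the reachable sets of the algorithm, we will build test functions for (6) and conclude that $\kappa_\chi(\mathcal T)\le\gamma$.

### A. Averaged Reachable Sets

Let $\mathcal R_j$ be the closed convex hull of all points reachable in at most $j$ steps, and let $H_j(u)=\max_{x\in\mathcal R_j}u^Tx$. The sets $\mathcal R_j$ increase with $j$ and contain the origin. By (2), for $j\le n$ they lie in the ball of radius $R=(1+\bar b)\sqrt n$.

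For any task and any $u$, put $t=\omega\phi^Tu$. The update (1) satisfies $u^Tx_+=(u-t\phi)^Tx+tb$. Hence

$$H_j(u-t\phi)+tb\le H_{j+1}(u).$$

Fix a *window* $0<s_1<s_2<1$. Put $j_i=\lfloor s_in\rfloor$ and $l=j_2-j_1$, and form the Minkowski average

$$C=\frac1l\sum_{j=j_1}^{j_2-1}\mathcal R_j .$$

Its support function $H$ satisfies

$$H(u-t\phi)+tb\le H(u)+\delta(u),\qquad\delta=\frac{H_{j_2}-H_{j_1}}{l}. \tag{8}$$

On $\mathbb S$ we have $0\le\delta\le R/l$. Define the regularized support function

$$g_n(\nu)=2R-\operatorname{dist}(2R\nu,C)=\min_{u\in\mathbb S}\bigl[H(u)+2R(1-u^T\nu)\bigr]. \tag{9}$$

This is a $C^1$ function on $\mathbb S$, because $2R\nu\notin C$. Let $x$ be the point of $C$ nearest to $2R\nu$, and let $D=\|2R\nu-x\|\in[R,2R]$. The minimum in (9) is attained at $u(\nu)=(2R\nu-x)/D$, and

$$H(u(\nu))=u(\nu)^Tx,\qquad\nabla g_n(\nu)=\frac{2R}{D}(I-\nu\nu^T)x=-2R(I-\nu\nu^T)u(\nu). \tag{10}$$

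Let $p\in\mathcal P$ be any zero of $f_\nu$, and put $z=\phi^Tx$. Apply (8) with $u=u(\nu)$, so that $t=-\omega z/D$. Since $H(u-t\phi)\ge(u-t\phi)^Tx$, we obtain $t(b-z)\le\delta(u)$. This gives

$$\omega z(z-b)\le2R^2/l .$$

The right-hand side is bounded in $n$. Therefore

$$|\phi(p)^T\nabla g_n(\nu)|\le C_0\qquad\text{whenever }p\in\mathcal P,\ f_\nu(p)=0, \tag{11}$$

where $C_0$ depends on the window but not on $n$, $\nu$, or $p$.

By (11) and Lemma 1b), the gradients $\nabla g_n$ are uniformly bounded on compact subsets of $\Omega$. On such subsets, (9), (10), and the inequality $u(\nu)^T\nu>0$ give

$$u(\nu)=\nu+O(1/R),\qquad g_n(\nu)=H(\nu)+O(1). \tag{12}$$

Here we also used that $H$ is $R$-Lipschitz. Fix $\nu_0\in\Omega$. Since $\Omega$ is connected,

$$H(\nu)-H(\nu_0)=O(1)\qquad\text{for each }\nu\in\Omega. \tag{13}$$

### B. Choice of the Window

The functions $H_{\lfloor sn\rfloor}(u)/\sqrt n$ are bounded, nondecreasing in $s\in[0,1]$, and uniformly Lipschitz in $u\in\mathbb S$. By Helly's selection theorem and a diagonal argument, a subsequence converges for every $s$, uniformly in $u$. Denote the limit by $\Lambda(s,u)$, and write $\Lambda(s)=\Lambda(s,\nu_0)$.

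By (13), the integral $\int_{s_1}^{s_2}\Lambda(s,\nu)\,ds$ is independent of $\nu\in\Omega$ for every window. Monotonicity then gives $\Lambda(s,\nu)=\Lambda(s)$ for all $\nu\in\Omega$ at each continuity point $s\in(0,1)$ of $\Lambda$.

Since $0\le\Lambda\le\gamma_0$, we have $\int_0^1 2\Lambda\Lambda'\,ds\le\gamma_0^2$. Choose a differentiability point $s_1$ with $2\Lambda(s_1)\Lambda'(s_1)<\gamma^2$. For a sufficiently close continuity point $s_2>s_1$, there are numbers

$$\alpha>\Lambda(s_2),\qquad\beta>\frac{\Lambda(s_2)-\Lambda(s_1)}{s_2-s_1},\qquad2\alpha\beta=\gamma^2 .$$

We fix this window from now on. For large $n$,

$$0\le H\le\alpha\sqrt n,\qquad\delta\le\beta/\sqrt n\qquad\text{on }\Omega. \tag{14}$$

Passing to a further subsequence, we may assume that $g_n-g_n(\nu_0)$ converges locally uniformly on $\Omega$ to a locally Lipschitz function $g$.

### C. The Sharp Inequality at Crossing Zeros

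We claim that

$$\chi(p)\,|b(p)-\phi(p)^T\nabla g(\nu)|\le\gamma \tag{15}$$

whenever $g$ is differentiable at $\nu\in\Omega$ and $p\in\mathcal P$ is a crossing zero of $f_\nu$.

There is a $C^1$ function $\theta$ such that $g-\theta$ has a strict local minimum at $\nu$ [10, Sec. 10.1.2]. In particular, $\nabla\theta(\nu)=\nabla g(\nu)$. Let $\nu_n\to\nu$ minimize $g_n-\theta$ over a fixed small closed neighborhood of $\nu$. By (12), $u_n=u(\nu_n)\to\nu$.

Fix a real number $\tau\ne0$. Because $p$ is a crossing zero, the intermediate value theorem gives tasks $p_n\to p$ with

$$t_n:=\omega(p_n)\phi(p_n)^Tu_n=\tau/\sqrt n .$$

Write

$$u_n-t_n\phi(p_n)=\ell_nO_nu_n,\qquad\ell_n^2=1-t_n^2/\chi(p_n)^2,$$

where $O_n$ is a rotation in the plane of $u_n$ and $\phi(p_n)$, with $\|O_n-I\|=O(|t_n|)$. From (8) and (14),

$$\begin{aligned}H(O_nu_n)-H(u_n)+t_nb(p_n)&\le\delta(u_n)+(1-\ell_n)H(O_nu_n)\\&\le\frac1{\sqrt n}\Bigl(\beta+\frac{\alpha\tau^2}{2\chi(p)^2}+o(1)\Bigr).\end{aligned} \tag{16}$$

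On the other hand, we may use $O_nu_n$ as a competitor in (9) at the point $O_n\nu_n$. This gives

$$H(O_nu_n)-H(u_n)\ge g_n(O_n\nu_n)-g_n(\nu_n)\ge\theta(O_n\nu_n)-\theta(\nu_n).$$

Since $\nu_n-u_n\to0$, we have $O_n\nu_n-\nu_n=-t_n\phi(p)+o(|t_n|)$. The last difference therefore equals $-t_n\phi(p)^T\nabla g(\nu)+o(|t_n|)$. Substituting into (16) and letting $n\to\infty$, we find

$$\tau\bigl(b-\phi^T\nabla g\bigr)\le\beta+\frac{\alpha\tau^2}{2\chi^2}\qquad\text{for all }\tau .$$

Optimizing over $\tau$ and using $2\alpha\beta=\gamma^2$ proves (15).

### D. Extension to All Zeros

Let $\mathcal K\subset\Omega$ be compact and $\epsilon>0$. We construct a smooth function $\tilde g$ near $\mathcal K$ such that

$$|\tilde g-g|\le\epsilon\ \text{ on }\mathcal K,\qquad\chi\,|b-\phi^T\nabla\tilde g|\le\gamma+\epsilon\ \text{ for }(\nu,p)\in\mathcal Z(\mathcal T),\ \nu\in\mathcal K. \tag{17}$$

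Extend $g$ to be homogeneous of degree zero. It is Lipschitz on a fixed neighborhood of $\mathcal K$ in $\Re^N$. Choose $\varrho$ smaller than the distance from $\mathcal T$ to the boundary of $\mathcal P$, and take $A$ and $\vartheta$ from Lemma 1c). For a smooth probability density $\zeta$ supported near the origin, put

$$\tilde g(\nu)=\int g(\nu-\vartheta A\nu+y)\,\zeta(y)\,dy .$$

Taking both signs in an open ball is an open condition. By compactness, if the support of $\zeta$ is small enough, then for all $(\nu,p)\in\mathcal Z(\mathcal T)$ and all $y$ in this support, $f_{\nu-\vartheta A\nu+y}$ has a crossing zero $p'\in B(p,\varrho)$. For almost every $y$, inequality (15) applies at $p'$ and at the normalized vector $\nu-\vartheta A\nu+y$.

The gradient of $g$ is bounded there, and $b,\phi,\chi$ are uniformly continuous. Replacing $p'$ by $p$ thus causes an error that tends to zero with $\varrho$. The normalization and the factor $(I-\vartheta A)^T$ in $\nabla\tilde g$ cause errors that tend to zero with $\vartheta$ and the support of $\zeta$. Choosing $\varrho$, $\vartheta$, and $\zeta$ in this order and integrating over $y$ gives (17).

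### E. Completion of the Proof of (7)

We may assume that $\kappa_\chi(\mathcal T)>0$. Take $m$ from (6) with $w=\chi$. Its total variation is at most one.

First consider directions outside $\Omega$. Apply Lemma 2 to $E=\{\nu\in\mathbb S:f_\nu\ge0\text{ on }\mathcal P\}$ and to $-E$. For almost every $\nu\notin\Omega$, the vector $V(\nu)$ is orthogonal to $\phi(p)$ at every zero $p$ of $f_\nu$. It is also an average of these vectors with signs, so $V(\nu)=0$.

For such a $\nu$, take $\nu'$ from Lemma 1d), apply (17) with $\mathcal K=\{\nu'\}$, and put $c=\nabla\tilde g(\nu')$. For any $\psi\in C^1(\mathbb S)$,

$$\int(b-\phi^T\nabla\psi(\nu))\,d\sigma_\nu=\int(b-\phi^Tc)\,d\sigma_\nu\le(\gamma+\epsilon)\int\frac{d|\sigma_\nu|}{\chi}. \tag{18}$$

Now choose a smooth cutoff $0\le\xi\le1$, compactly supported in $\Omega$, with $\int_\Omega(1-\xi)\,d\pi\le\epsilon$. Put $\epsilon'=\epsilon/(1+\max\|\nabla\xi\|)$. Take $\tilde g$ from (17) for $\mathcal K=\operatorname{supp}\xi$, with tolerance $\epsilon'$. Choose $n$ so large that $\hat g=g_n-g_n(\nu_0)$ is within $\epsilon'$ of $g$ on $\mathcal K$. The function

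$$\psi=\xi\tilde g+(1-\xi)\hat g$$

belongs to $C^1(\mathbb S)$, and

$$b-\phi^T\nabla\psi=\xi(b-\phi^T\nabla\tilde g)+(1-\xi)(b-\phi^T\nabla\hat g)-(\tilde g-\hat g)\,\phi^T\nabla\xi .$$

Integrate this identity against $m$ over $\nu\in\Omega$. The first term is controlled by (17). By (11), the second contributes at most $(\bar b+C_0)\epsilon$. The third contributes at most $2\epsilon$. Adding (18) for the remaining directions and using (6), we obtain

$$\kappa_\chi(\mathcal T)=\int(b-\phi^T\nabla\psi)\,dm\le\gamma+(\bar b+C_0+3)\epsilon .$$

The constant $C_0$ does not depend on $\epsilon$. Letting $\epsilon\to0$ and then $\gamma\downarrow\gamma_0$ proves (7).

### F. The Four Statements

a) The limit follows from (7), A3), and Theorem 1b). For each large $n$, there is thus a block of at most $n$ tasks that takes the origin to a point of norm at least $(\kappa_\chi-o(1))\sqrt n$. Concatenate such blocks with $n$ increasing so rapidly that the preceding length is $o(n)$ and the preceding weight norm is $o(\sqrt n)$. Solutions with the same tasks do not separate, so this sequence attains the stated upper limit.

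b) We have $D_\Delta(r)=r+w$ with $|w|\le\Delta$. By (2), solutions with and without the deadzone that share their tasks and initial value differ by at most $\chi\Delta\sqrt n$ during the first $n$ steps. For constant $\omega$, we also have $\kappa_\chi=\chi\kappa$. Part a) gives the lower bound, and Theorem 1c) gives the upper bound.

c) Any such rule is the update (1) with $\omega=1$, no deadzone, and targets changed by at most $\Delta$. Use the sequence from a) for $\omega=1$ and apply (2) to the difference of the two solutions.

d) Choose $\Delta<\Delta'<\kappa$. Repeating a task multiplies $(|r|-\Delta)_+$ by $1-\omega$. Repeat each task of the sequence in c) until its residual is at most $\Delta'$. The combined steps form a rule covered by c) with tolerance $\Delta'$, so the weights are unbounded. □

## V. Comparison with the Approximation Error

The classical choice of deadzone corresponds to the bound (4). The next result tells when this bound is attained. It needs only the assumptions of Section II-A.

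*Theorem 3:* Let $c$ attain the minimum $\eta>0$ in (4). Suppose that the error $e=b-c^T\phi$ reaches $\pm\eta$ at only finitely many points $p_i\in\overline{\mathcal P}$. Then $\kappa=\eta$ if and only if the origin is a convex combination of at most $N$ of the vectors $e(p_i)\phi(p_i)$.

*Proof:* If such a combination exists, (5) gives $\kappa\ge\eta$.

Conversely, suppose that $\kappa=\eta$, and take $m$ from (6) with $w=1$ and $\mathcal T=\overline{\mathcal P}$. Then $\int e\,dm=\eta$. Hence $m$ is carried by the tasks $p_i$ and has the sign of $e$ at each of them.

Apply Lemma 2 to each set $E_i=\{\nu\in\mathbb S:\nu^T\phi(p_i)=0\}$. For almost every $\nu$, the vector $V(\nu)$ is orthogonal to all the regressors that enter its definition, and so $V(\nu)=0$. The origin is therefore a convex combination of vectors $e(p_i)\phi(p_i)$ lying in the $(N-1)$-dimensional space $\nu^\perp$. By Carathéodory's theorem, at most $N$ of them are needed. □

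As an example, take a Gaussian network with distinct centers and $N+1$ tasks such that any $N$ of their regressors are independent. Let $\sum\lambda_i\phi(p_i)=0$ be their linear relation. Choose a continuous target with $b(p_i)=\operatorname{sign}\lambda_i$ and $|b|<1$ elsewhere. Then $\eta=1$, and Theorem 3 gives $\kappa<1$.

For any $\kappa<\Delta<1$, no weight vector fits all tasks to within $\Delta$. Nevertheless, by Theorem 1, the update (1) keeps the weights bounded for every task order.

## VI. Conclusions

For a scalar input and an exact affine model, we have determined both the critical deadzone and the worst-case drift constant of the parametric Levenberg–Marquardt update under A1)–A3). Both are given by the minimax formula (3). The sufficiency of the critical width holds for every continuous network.

The converse has not been proved for centers on an exactly uniform grid, as in the examples of [12], although an arbitrarily small displacement of the centers gives A2). We also leave open the case of one task parameter, damped steps with vector inputs, and boundedness at $\Delta=\kappa$.

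## Appendix

*Proof of Lemma 1:* Exponentials with distinct exponents are linearly independent on every open set. Thus $f_\nu$ vanishes on an open set only if $\nu=0$.

a) Openness is clear. Let $\mathbf1=(1,\dots,1)^T$, so that $f_{\mathbf1}>0$. If $\nu$ is not a multiple of $\mathbf1$, then $f_\nu/f_{\mathbf1}$ is nonconstant. The values of $\tau$ for which $f_{\nu+\tau\mathbf1}$ takes both signs then form a nonempty open interval. Hence the open cone over $\Omega$ projects onto $(\Re^N/\Re\mathbf1)\setminus\{0\}$ with connected fibers. The projection is open, and its image is connected because $N\ge3$. The cone, and therefore $\Omega$, is connected.

b) We first show that, for $\nu\in\Omega$, the regressors at the crossing zeros of $f_\nu$ in $\mathcal P$ span $\nu^\perp$. Otherwise, some $f_v$ with $v$ independent of $\nu$ vanishes at all these zeros.

Take a segment in $\mathcal P$ at whose ends $f_\nu$ has opposite signs. Every nearby parallel segment contains a crossing zero. The real analytic set $\{f_\nu=f_v=0\}$ therefore has dimension $N_p-1$, and it contains a connected analytic hypersurface patch $\Sigma$.

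We use Ax's theorem [3, Th. 3] in the following form. If analytic germs $y_1,\dots,y_k$ are linearly independent over the rationals modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\operatorname{rank}(dy).$$

Consider the $N-1$ functions $y_j=(q_j-q_1)^Tp$ on $\Sigma$. By A2), their Jacobian has rank $N_p-1$. They generate a field of transcendence degree at most $N_p$. The two independent relations $f_\nu=f_v=0$ limit the transcendence degree of their exponentials to $N-3$. The total is at most $N+N_p-3$, which is less than $(N-1)+(N_p-1)$.

Hence a nontrivial rational combination of the $y_j$ is constant on $\Sigma$. By A2), this combination is a nonzero linear function of $p$, so $\Sigma$ is an open part of a hyperplane. At most one difference $q_i-q_j$, $i<j$, is normal to that hyperplane. The restricted exponentials therefore span a space of dimension at least $N-1$. This contradicts the two independent relations and proves the spanning property.

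If the uniform bound in b) failed, there would be $\nu_k\to\nu\in\mathcal K$ and unit vectors $v_k\perp\nu_k$, with $v_k\to v$, for which the supremum tends to zero. Each crossing zero of $f_\nu$ is a limit of zeros of $f_{\nu_k}$. Thus $v\perp\nu$ would be orthogonal to the regressors at all crossing zeros of $f_\nu$, which is impossible.

c) Averaging over $B(p,\varrho)$ multiplies each exponential by a constant. Hence there is a diagonal matrix $A$ such that $f_{A\nu}(p)$ is the average of $f_\nu$ over this ball.

Fix $(\nu_0,p_0)\in\mathcal Z(\mathcal T)$. If $f_{\nu_0}$ takes both signs in $B(p_0,\varrho)$, the assertion holds near $(\nu_0,p_0)$ for small $\vartheta$ by continuity. Otherwise, say $f_{\nu_0}\ge0$ in the ball. Then $f_{A\nu_0}(p_0)>0$, and $f_{\nu_0}(p')>0$ at some point $p'$ of the ball. For all nearby $(\nu,p)\in\mathcal Z(\mathcal T)$ and all small $\vartheta>0$,

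$$f_{\nu-\vartheta A\nu}(p)=-\vartheta f_{A\nu}(p)<0<f_{\nu-\vartheta A\nu}(p').$$

A finite cover of $\mathcal Z(\mathcal T)$ gives a uniform range of $\vartheta$.

d) Since $f_\nu$ has one sign on the open set $\mathcal P$, its gradient vanishes at all its zeros there. Choose one such zero and a line through it on which $f_\nu$ is not identically zero. The derivative of $f_\nu$ in the direction of this line is again an exponential sum $f_{\nu'}$. It vanishes at all zeros of $f_\nu$ in $\mathcal P$ and changes sign along the line. Normalizing $\nu'$ completes the proof. □

## References

[1] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[2] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Basel: Birkhäuser, 2008.

[3] J. Ax, "On Schanuel's conjectures," *Ann. Math.*, vol. 93, pp. 252–268, 1971.

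[4] I. Bárány, J. E. Goodman, and R. Pollack, "Do projections go to infinity?" in *Applied Geometry and Discrete Mathematics*, DIMACS Ser., vol. 4. Providence, RI: Amer. Math. Soc., 1991, pp. 51–61.

[5] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, pp. 271–283, 1991.

[6] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[7] ——, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544, 2026.

[8] G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain, "Lagrangian graphs, minimizing measures and Mañé's critical values," *Geom. Funct. Anal.*, vol. 8, pp. 788–809, 1998.

[9] B. Egardt, *Stability of Adaptive Controllers*. Berlin: Springer, 1979.

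[10] L. C. Evans, *Partial Differential Equations*, 2nd ed. Providence, RI: Amer. Math. Soc., 2010.

[11] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction and Control*. Englewood Cliffs, NJ: Prentice-Hall, 1984.

[12] D. Gorinevsky, "An approach to parametric nonlinear least square optimization and application to task-level learning control," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 912–927, 1997.

[13] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 267–280, 1996.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, pp. 257–266, 1986.

[15] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, pp. 273–310, 1996.

[16] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

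[17] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Automat. Contr.*, vol. 27, pp. 1161–1168, 1982.

[18] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: Perturbations resilience and dynamic string-averaging," arXiv:2607.25797, 2026.

[19] R. M. Sanner and J.-J. E. Slotine, "Gaussian networks for direct adaptive control," *IEEE Trans. Neural Networks*, vol. 3, pp. 837–863, 1992.

[20] W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 34, pp. 868–879, 1986.

[21] I. Shumailov *et al.*, "Manipulating SGD with data ordering attacks," arXiv:2104.09667, 2021.
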